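# Limits of the π²/6 Pathway: Statistical Efficiency Decides Model Collapse When Models Change

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *augment* workflow, each generative model is trained on the original real data together with all synthetic data produced so far. Dey and Donoho (2024) showed that this inflates the asymptotic risk by at most $\pi^2/6$, whether the estimator is efficient or not. Their theorem keeps one model family throughout. We determine exactly what remains of the bound when the family may change between generations, with every family smooth and correctly specified.

The answer depends on statistical efficiency. With efficient estimators, $\pi^2/6$ remains valid for every sequence of models. With estimators of efficiency at least $\kappa^{-2}$, we compute the exact worst-case risk at each generation $G$, and it grows like $G^{\kappa-1}$. A sequence of shrinking models attains this worst case, whereas growing models never collapse. Every inefficient estimator, with any positive share of the synthetic data, causes collapse when paired with a suitable maximum likelihood fit. Reweighting restores bounded risk at a sharp price: the real data must keep a weight above $(\kappa-1)/(\kappa+1)$.

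Textbook methods are affected. On exponential data, a Gamma model fitted by moments and a Weibull model fitted by maximum likelihood each obey the $\pi^2/6$ bound alone, but collapse when they share a corpus.

## 1 Introduction

Generative models now write part of the data on which their successors are trained. If each generation sees only its predecessor's output, errors build up without bound. This is the *discard* workflow, and the degradation is called **Model Collapse** (Shumailov et al., 2024; Alemohammad et al., 2024). The *augment* workflow keeps all earlier data. For linear regression, Gerstgrasser et al. (2024) found that its risk at generation $G$ is the real-data risk multiplied by

$$\sum_{g=1}^G \frac1{g^2}\le \frac{\pi^2}{6}.$$

Dey and Donoho (2024) obtained the same factor for exponential families and general asymptotically linear M-estimators. In their proof, the gap between the estimator's variance and the Cramér–Rao bound appears and then cancels. The sample median therefore pays the same factor as the sample mean, and efficiency seems irrelevant to collapse.

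That calculation refits one model forever. A public corpus outlives the models that write to it, and different developers fit different models by different methods. Suppose each of these methods would satisfy the $\pi^2/6$ bound on its own.

**Question 1:** *Does the bound survive when the model changes? If not, exactly how large can the risk become?*

Dey and Donoho also propose their Gaussian limit as a tool for choosing among workflows, and ask how the data should be weighted. This leads to a second question.

**Question 2:** *Which estimators, which changes of model and which weights keep the risk bounded?*

We answer Question 1 with an exact formula for every $G$, and Question 2 with sharp conditions. Both answers turn on the efficiency that cancels in the single-model calculation.

## 2 Related works and our contributions

### 2.1 Prior works

The closest work is Dey and Donoho (2024). We use their risk criterion and their method of passing to a Gaussian limit by contiguity.

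Barzilai and Shamir (2025) proved a nonasymptotic guarantee for maximum likelihood in one smooth family. It requires a batch size only polylogarithmic in the number of generations. They also constructed examples of collapse under accumulation, using families that violate their smoothness assumptions. Kanabar and Gastpar (2025), Amin et al. (2026) and Turgeman and Tirer (2026) study accumulation for discrete distributions, means and Gaussian models. Bertrand et al. (2024) and He, Xu and Cheng (2025) study how much weight one model should give to real data.

Several recent papers consider interacting models. Vu, Reeves and Wenger (2025) analyze least squares learners in a common linear model. Wu, Zhou and Su (2026) characterize collapse through the graph of who trains on whom. Wei, Zhang and Zhang (2026) study the stability of networks that mix real and synthetic data. In our setting, two systems with identical data flow can fall on opposite sides of the boundary between stability and collapse. To our knowledge, no earlier work determines this boundary in terms of efficiency.

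Some of our ingredients are classical. Influence functions and their relation to scores are treated in van der Vaart (1998). Norms and numerical ranges of operators built from oblique projections are known (Feldman, Krupnik and Markus, 1991; Simoncini and Szyld, 2010), and we reprove the elementary case that we need. Projection in a mismatched norm is known to destabilize temporal-difference learning (Baird, 1995; Tsitsiklis and Van Roy, 1997). Meng (1994) found that efficiency matters in multiple imputation when the imputer and the analyst use different procedures. Our finite-sample argument follows the usual pattern for escape from an unstable equilibrium (Kifer, 1981).

### 2.2 Our contributions

Theorem 5.1 gives the exact worst-case risk for any prescribed sequence of efficiencies. At full efficiency it extends the $\pi^2/6$ bound to arbitrary changing and coexisting models. At any fixed lower efficiency it shows that no constant can replace $\pi^2/6$.

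Theorem 5.2 shows that every inefficient estimator is vulnerable. Theorem 5.3 separates growing models from shrinking ones. Theorem 5.4 finds the critical weight of real data. Theorem 5.5 shows that the instability produces errors of constant size after polynomially many generations.

## 3 Background

### 3.1 Notations

The real data have law $P_0$, with expectation $\mathbb E_0$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(P_0)$, with $\langle f,g\rangle=\mathbb E_0[fg]$. For a vector of functions, inner products are taken coordinatewise, and its span means the span of its coordinates. The identity is $I$, and $A^*$ is the adjoint of $A$. In the plane, $e(\alpha)=(\cos\alpha,\sin\alpha)^\top$. Convergence in law is written $\Rightarrow$.

### 3.2 Preliminaries

**Pipelines.** A *pipeline* is a parametric family $\{P_\theta\}$ together with an estimator of $\theta$. A data point may be a pair $Z=(X,Y)$ with a known law for $X$, so regression models are included.

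**The general workflow.** For each generation $G$, fix in advance:

- a finite list of pipelines, indexed by $j$, with shares $w_{G,j}>0$ summing to one;
- batch weights $\omega_{G,1},\dots,\omega_{G,G}\ge0$ summing to one.

> **Workflow 1.** Draw a batch $\mathcal D_1$ of $n$ iid points from $P_0$. For $G=1,2,\dots$:
>
> 1. Fit each listed pipeline to $\mathcal D_1,\dots,\mathcal D_G$, giving weight $\omega_{G,g}/n$ to each point of $\mathcal D_g$. Call the estimates $\hat\theta_{j,G}$.
> 2. Draw a batch $\mathcal D_{G+1}$ of $n$ conditionally iid points from $\sum_j w_{G,j}P_{j,\hat\theta_{j,G}}$.

Write $\mathbb P_Gf=\sum_g\omega_{G,g}\,n^{-1}\sum_{Z\in\mathcal D_g}f(Z)$. Except in Lemma 4.1 and Theorem 5.4, we use the *augment* weights $\omega_{G,g}=1/G$.

A *chain* has one pipeline per generation, and then we drop the index $j$. A *stationary* workflow uses the same pipelines and shares in every generation. Dey and Donoho study stationary chains.

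### 3.3 Assumptions

Every pipeline in this paper satisfies the following three assumptions.

**Assumption 1.** The family contains $P_0$ at an interior parameter value, which we label $\theta=0$. It is differentiable in quadratic mean there, with score $s$ and nonsingular information $\mathcal I=\mathbb E_0[ss^\top]$.

**Assumption 2.** The estimator is asymptotically linear. That is, for some $\psi$ with coordinates in $\mathcal H$, and for each fixed $G$,

$$\hat\theta_G=\mathbb P_G\psi+o_p(n^{-1/2})$$

under the reference law $\mathbb P^{\rm ref}$ that makes all data points iid from $P_0$.

**Assumption 3.** $\mathbb E_0[\psi s^\top]=I$.

**Comments on assumptions.** Assumption 1 excludes misspecification as a cause of collapse. Assumption 2 corresponds to the AAL condition of Dey and Donoho. Assumption 3 is the usual regularity identity, obtained by differentiating Fisher consistency. It is also used in the proofs of their discard and augment lemmas. It ensures that no pipeline amplifies its own errors.

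## 4 Statistical Efficiency and Oblique Projections

Let $V=\mathbb E_0[\psi\psi^\top]$ be a pipeline's asymptotic covariance on real data. Its *efficiency* is its least favorable efficiency relative to the Cramér–Rao bound:

$$\mathrm{eff}=\min_{a\ne0}\frac{a^\top\mathcal I^{-1}a}{a^\top Va}\in(0,1].$$

The pipeline is *efficient* if $\mathrm{eff}=1$.

To each pipeline we attach the operator

$$\Pi f=s^\top\langle\psi,f\rangle,\qquad f\in\mathcal H.$$

A perturbation of the training distribution in direction $f$ moves the fitted distribution in direction $\Pi f$. By Assumption 3, $\Pi$ is a projection onto the tangent space $\mathcal T=\operatorname{span}s$.

As $f$ ranges over the unit ball, $\langle\psi,f\rangle$ ranges over the image of the Euclidean unit ball under $V^{1/2}$. Hence

$$\|\Pi\|^2=\lambda_{\max}(\mathcal I^{1/2}V\mathcal I^{1/2})=1/\mathrm{eff}. \tag{1}$$

In particular, $\Pi$ is orthogonal exactly when the pipeline is efficient. Put $M_g=\sum_jw_{g,j}\Pi_j$.

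**Lemma 4.1 (Gaussian limit).** *Fix $G$ and a finite-dimensional space $\mathcal V\subset\mathcal H$ containing the coordinates of all scores and influence functions used up to generation $G$. Define $D_{n,g}\in\mathcal V$ by*

$$\langle D_{n,g},f\rangle=n^{-1/2}\sum_{Z\in\mathcal D_g}f(Z),\qquad f\in\mathcal V.$$

*Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\mathcal V$, and set*

$$D_1=\xi_1,\qquad S_g=\sum_{t\le g}\omega_{g,t}D_t,\qquad D_{g+1}=M_gS_g+\xi_{g+1}. \tag{2}$$

*Then, jointly over $g\le G$ and $j$, as $n\to\infty$,*

$$D_{n,g}\Rightarrow D_g,\qquad \sqrt n\,\hat\theta_{j,g}\Rightarrow W_j(g):=\langle\psi_j,S_g\rangle.$$

We compare each pipeline with the same pipeline fitted to the $n$ real points alone:

$$R_j(G)=\max_{a\ne0}\frac{\operatorname{Var}(a^\top W_j(G))}{a^\top V_ja}
=\max_{\substack{v\in\operatorname{span}\psi_j\\ \|v\|=1}}\operatorname{Var}\langle v,S_G\rangle. \tag{3}$$

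This is the reciprocal of the asymptotic relative efficiency used by Dey and Donoho, taken in the worst direction. Their augment lemma says that $R(G)=\sum_{g\le G}g^{-2}$ for a stationary chain.

They measure test loss by the quadratic form $\mathbb E[W^\top\mathcal IW]$. The corresponding ratio is at most $R_j(G)$, and at least a pipeline-dependent positive constant times $R_j(G)$. For a one-parameter model the two ratios are equal.

## 5 Main results

### 5.1 Main Theorem

Given numbers $\kappa_1,\kappa_2,\dots\ge1$, define

$$\sigma_t=\frac{\kappa_t+\sqrt{\kappa_t^2+4t(t+1)}}{2(t+1)},\qquad
\mathcal B_G=\sum_{g=1}^G\frac1{g^2}\prod_{t=g}^{G-1}\sigma_t^2 .$$

**Theorem 5.1.** *Consider augment workflows in which every pipeline of generation $t$ has efficiency at least $\kappa_t^{-2}$.*

*(a) Every such workflow satisfies $R_j(G)\le\mathcal B_G$ for all $j$ and $G$.*

*(b) For each $G$, some such chain has $R(G)=\mathcal B_G$. One infinite chain has $R(G)\ge\mathcal B_G/2$ for all $G$. These chains use one-parameter Gaussian location models in the plane, fitted by weighted least squares. For them, $R(G)$ is the exact ratio of mean squared errors at every sample size $n\ge1$.*

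*(c) The sequence $\mathcal B_G$ is bounded if and only if*

$$\sum_{t\ge1}\frac{\kappa_t-1}{t}<\infty,$$

*and otherwise it tends to infinity. If $\kappa_t\equiv\kappa$, then $\mathcal B_G\sim C_\kappa G^{\kappa-1}$ for some $C_\kappa\in(0,\infty)$.*

**Remark.**

1. If all estimators are efficient, then $\sigma_t=1$ and $\mathcal B_G=\sum_{g\le G}g^{-2}$. The $\pi^2/6$ bound then holds whatever the models, their number and their dimensions.
2. Any fixed loss of efficiency permits polynomial collapse. Below $25\%$ efficiency, the growth can be faster than the linear growth of the single-model discard workflow.
3. The extremal models are chosen before any data are drawn. Each estimator is unbiased in its own model.

### 5.2 Implication on estimation

Theorem 5.1 chooses the estimators unfavorably. We now start from a given estimator.

For two pipelines, define the *round-trip matrix*

$$K=\mathbb E_0[\psi_1s_2^\top]\;\mathbb E_0[\psi_2s_1^\top].$$

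It describes what happens to an error in model 1 when model 2 is fitted to model 1, and model 1 is then refitted to model 2.

**Theorem 5.2.** *Consider a stationary augment workflow with two pipelines and shares $w,1-w\in(0,1)$.*

*(a) If $K$ has a real eigenvalue $\rho>1$, then for some $c>0$ both pipelines satisfy $R_j(G)\ge cG^\gamma$, where*

$$\gamma=\sqrt{1+4w(1-w)(\rho-1)}-1>0.$$

*(b) Fix pipeline 1 and $w$. If pipeline 1 is efficient, both risks are at most $\pi^2/6$ for every efficient partner. If it is inefficient, there is a one-parameter exponential family, fitted by maximum likelihood, with which both risks grow at least as a positive power of $G$.*

Thus an estimator is efficient if and only if it can safely share a corpus with every efficient partner. An inefficient estimator also damages its efficient partner, however small its own share.

### 5.3 Implication on model size

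Call a chain *growing* if its tangent spaces satisfy $\mathcal T_1\subset\mathcal T_2\subset\cdots$. This holds when each family is a smooth subfamily of the next.

**Theorem 5.3.** *Consider augment chains with all efficiencies at least $\kappa^{-2}$, and take $\kappa_t\equiv\kappa$.*

*(a) Every growing chain satisfies $R(G)\le\kappa^2\sum_{g\le G}g^{-2}$. The supremum over $G$ and growing chains is exactly $\kappa^2\pi^2/6$.*

*(b) For each $G$ there is a chain of $G$ Gaussian location models, each a submodel of its predecessor, with $R(G)=\mathcal B_G$.*

In (b), each generation removes one superfluous parameter and keeps the true distribution in the model. This is already as harmful as an arbitrary sequence of models.

### 5.4 Implication on weighting

**Theorem 5.4.** *Let $\kappa>1$ and*

$$p_*=\frac{\kappa-1}{\kappa+1}.$$

*(a) There is a stationary pair of pipelines of efficiency $\kappa^{-2}$ with the following property. Both risks tend to infinity under every system of weights such that*

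$$\limsup_{G\to\infty}\omega_{G,1}\le p_*,\qquad \lim_{G\to\infty}\omega_{G,g}=0\quad\text{for each }g\ge2.$$

*(b) Let $p_*<p<1$. For $G\ge2$, give weight $p$ to the real batch and $(1-p)/(G-1)$ to each synthetic batch. Then $R_j(G)\le C(p,\kappa)$ for all $j$ and $G$, in every workflow whose efficiencies are at least $\kappa^{-2}$.*

The second condition in (a) says that no particular synthetic batch keeps a permanent weight. It covers discard, augment, sliding windows and their mixtures with the real data. Some such condition is needed, since a scheme that ignores all later batches has no feedback. Within this class, uniform weighting of the synthetic data achieves the lowest possible threshold.

| Efficiency | Worst-case augment risk | Critical weight $p_*$ |
|---|---|---|
| $100\%$ | at most $\pi^2/6$ | none needed |
| $95\%$ | $\asymp G^{0.026}$ | $1.3\%$ |
| $2/\pi$ (normal median) | $\asymp G^{0.253}$ | $11.2\%$ |
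| $25\%$ | $\asymp G$ | $33.3\%$ |

The decimal entries are rounded.

### 5.5 Implication on finite samples

The risk (3) takes $n\to\infty$ at fixed $G$. To let $G$ grow with $n$, we need control of second-order terms.

**Assumption 4.** The workflow is stationary. The space $\mathcal V$ can be chosen with an orthonormal basis $T=(T_1,\dots,T_m)$ such that, for some $r,C>0$ and all $j,n,G$:

- (i) if $|\mathbb P_GT|\le r$, then $|\hat\theta_{j,G}-\mathbb P_G\psi_j|\le C|\mathbb P_GT|^2$;
- (ii) if $|\theta|\le r$, then $\mathbb E_{j,\theta}|T|^2\le C$ and $|\mathbb E_{j,\theta}T-\mathbb E_0[Ts_j^\top]\theta|\le C|\theta|^2$.

**Theorem 5.5.** *Make Assumption 4 and use augment weights. Suppose that $M=\sum_jw_j\Pi_j$ has an algebraically simple eigenvalue $\lambda>1$ that exceeds the real part of every other eigenvalue. Put $\gamma=2(\lambda-1)$.*

*(a) If $G_n=o(n^{1/\gamma})$, then $\max_{G\le G_n}\max_j|\hat\theta_{j,G}|\to0$ in probability.*

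*(b) For every $\delta>0$ there are $A,c>0$ such that, at $G_n=\lfloor An^{1/\gamma}\rfloor$,*

$$\liminf_{n\to\infty}\Pr\Big(\max_j|\hat\theta_{j,G_n}|\ge c\Big)\ge1-\delta.$$

Consistency through $G$ generations therefore requires $n\gg G^\gamma$. For maximum likelihood in a single smooth family, Barzilai and Shamir (2025) need only polylogarithmic $n$.

## 6 Examples

### 6.1 Gaussian location models

Let $P_0=\mathcal N(0,I_m)$, and identify linear functions with vectors in $\mathbb R^m$. Given a nonzero matrix $\Pi=\Pi^2$, fit the family $\{\mathcal N(\mu,I_m):\mu\in\operatorname{ran}\Pi\}$ with the loss

$$L(z;\mu)=|\Pi(z-\mu)|^2+|(I-\Pi)(z-\mu)|^2.$$

This is a positive definite quadratic form in $z-\mu$. The estimator is $\Pi\bar Z$, and the operator of the pipeline is $\Pi$. So every nonzero projection matrix comes from a pipeline. For a chain of these pipelines, (2) holds exactly at every $n$, with $D_g$ equal to $\sqrt n$ times the batch mean.

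For $\kappa\ge1$, put $\phi=\arccos(1/\kappa)$ and

$$\Pi_{(\kappa)}=\kappa\,e(0)e(\phi)^\top=\begin{pmatrix}1&\tan\phi\\0&0\end{pmatrix}. \tag{4}$$

The *mirror pair* consists of $\Pi_{(\kappa)}$ and its transpose, with equal shares. Both have efficiency $\kappa^{-2}$, and $K=\kappa^2$. Theorems 5.1 and 5.2 give $R_j(G)\asymp G^{\kappa-1}$. Thus two fixed pipelines attain the worst exponent.

For this pair, $M$ has eigenvalues $(1\pm\kappa)/2$, and $e(\phi/2)$ is an eigenvector for the larger one. Assumption 4 holds with $T(z)=z$. For $\kappa>1$, errors of constant size therefore appear after order $n^{1/(\kappa-1)}$ generations.

### 6.2 The sample median

Dey and Donoho illustrate their theorem with $\mathcal N(\theta,1)$ fitted by the median. Here $s_1=z$ and $\psi_1=\sqrt{\pi/2}\operatorname{sgn}z$.

Pair this pipeline with the densities $(1+\theta\operatorname{sgn}z)\varphi(z)$, where $\varphi$ is the standard normal density. Fit the second family by matching the mean: $\hat\theta=\sqrt{\pi/2}\,\bar Z$, truncated to $[-1,1]$. Then $s_2=\operatorname{sgn}z$ and $\psi_2=\sqrt{\pi/2}\,z$.

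Both efficiencies are $2/\pi$, and $K=\pi/2$. With equal shares,

$$R_j(G)\asymp G^{\sqrt{\pi/2}-1}.$$

This is the worst rate that their efficiency permits.

### 6.3 Gamma and Weibull models

Let the real data be exponential. By scale equivariance we may take the mean to be one. Pipeline 1 fits a Gamma shape and scale by the method of moments. Pipeline 2 fits a Weibull shape and scale by maximum likelihood.

Both families have scale score $z-1$. With $\gamma_E$ denoting Euler's constant, their shape scores are

$$u=\log z+\gamma_E,\qquad h=1+(1-z)\log z.$$

Under Weibull shape $k$, the mean of $z^m$ is $\Gamma(1+m/k)$ and the mean of $\log z$ is $-\gamma_E/k$. Differentiating at $k=1$ gives

$$\mathbb E_0[zh]=\gamma_E-1,\qquad \mathbb E_0[z^2h]=4\gamma_E-6,\qquad \mathbb E_0[uh]=\gamma_E.$$

The moment estimator of the Gamma shape has influence function $4z-z^2-2$. Its inner product with $h$ is $2$.

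The likelihood estimator of the Weibull shape has the standard influence function $(6/\pi^2)\{h+(1-\gamma_E)(z-1)\}$. Since $\mathbb E_0[(z-1)u]=1$, its inner product with $u$ is $6/\pi^2$.

Both projections fix $z-1$. Modulo this function, $\Pi_1h=2u$ and $\Pi_2u=(6/\pi^2)h$. So $K$ has the eigenvalue

$$\rho=12/\pi^2>1.$$

With equal shares, the nonzero eigenvalues of $M$ are $1$ and $(1\pm\sqrt\rho)/2$. Theorem 5.2 and the bound (9) below give

$$R_j(G)\asymp G^{\,2\sqrt3/\pi-1},\qquad 2\sqrt3/\pi-1\approx0.103.$$

The growth is slow but unbounded. Fitting the Gamma model by maximum likelihood restores the bound $\pi^2/6$. Appendix B.5 verifies Assumption 4, so Theorem 5.5 applies as well.

## 7 On the proof of Theorem 5.1

**Motivation.** An inefficient estimator reacts to features of the data that its own model cannot generate. With a single model, those features carry only sampling noise. A different model can write systematic error into them, and the first estimator then reads that error as signal.

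**The Gaussian recursion.** With augment weights, (2) becomes

$$S_{g+1}=A_gS_g+\frac{\xi_{g+1}}{g+1},\qquad A_g=\frac{gI+M_g}{g+1}.$$

Put $\Phi_{G,g}=A_{G-1}\cdots A_g$, with $\Phi_{G,G}=I$. Then

$$\operatorname{Var}\langle v,S_G\rangle=\sum_{g=1}^G\frac{\|\Phi_{G,g}^*v\|^2}{g^2}. \tag{5}$$

**Proof architecture.** We first show that $\|A_t\|\le\sigma_t$, which gives the upper bound. Equality in (5) requires the noise of every generation to be stretched maximally at every later step. We arrange this by rotating the models so that the top singular vectors of consecutive steps line up. For Theorem 5.3(b), removing a suitable dimension takes the place of the rotation. The details are in Appendices A and B.

## 8 Discussion

The $\pi^2/6$ bound holds for all regular estimators within one pipeline, and for all changes of model under efficient estimation. It fails when inefficiency and changes of model occur together, and $\mathcal B_G$ measures the failure exactly. A loss of efficiency that costs a constant factor on real data can thus cost a power of $G$ on a shared corpus.

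Our results concern correctly specified parametric models and worst-case choices among them. They do not say how large the exponent is for models used in practice. For a given pair, the round-trip matrix involves only scores and influence functions, so it can be evaluated before any synthetic data are released.

## References

- Alemohammad, S., et al. (2024). Self-consuming generative models go MAD. *ICLR*.
- Amin, K., Bie, A., Kong, W., Syed, U. and Vassilvitskii, S. (2026). Learning from synthetic data: limitations of ERM. arXiv:2601.15468.
- Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- Barzilai, D. and Shamir, O. (2025). When models don't collapse: on the consistency of iterative MLE. arXiv:2505.19046.
- Bertrand, Q., Bose, A. J., Duplessis, A., Jiralerspong, M. and Gidel, G. (2024). On the stability of iterative retraining of generative models on their own data. arXiv:2310.00429.
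- Dey, A. and Donoho, D. (2024). Universality of the π²/6 pathway in avoiding model collapse. arXiv:2410.22812.
- Feldman, I., Krupnik, N. and Markus, A. (1991). On the norm of polynomials of two adjoint projections. *Integral Equations Operator Theory* 14.
- Gerstgrasser, M., et al. (2024). Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413.
- He, H., Xu, S. and Cheng, G. (2025). Golden ratio weighting prevents model collapse. arXiv:2502.18049.
- Kanabar, M. and Gastpar, M. (2025). Model non-collapse: minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273.
- Kifer, Y. (1981). The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.* 40.
- Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statistical Science* 9.
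- Shumailov, I., et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.
- Simoncini, V. and Szyld, D. B. (2010). On the field of values of oblique projections. *Linear Algebra Appl.* 433.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
- Turgeman, R. and Tirer, T. (2026). Model collapse is avoidable even as real data vanishes: a sharp criterion for iterative Gaussian estimation. arXiv:2611.00259.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Vu, H. A., Reeves, G. and Wenger, E. (2025). What happens when generative AI models train recursively on each others' outputs? arXiv:2505.21677.
- Wei, X., Zhang, Y. and Zhang, X. (2026). Stability and diversity of networked self-consuming generative ecosystems. arXiv:2610.09409.
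- Wu, Y., Zhou, K. and Su, W. (2026). When does model collapse occur in structured interactive learning? arXiv:2605.20151.

## A Proof of Theorem 5.1

### A.1 Contiguity and the Gaussian limit

We prove Lemma 4.1 from the following standard result (van der Vaart, 1998, Theorem 7.2 and Examples 6.5 and 6.7).

> Let $\{Q_\vartheta\}$ be differentiable in quadratic mean at $0$ with score $\dot\ell$, and let $\sqrt n\,\vartheta_n\to b$. Then $Q_{\vartheta_n}^n$ is contiguous to $Q_0^n$. For any vector $f$ of mean-zero functions in $L^2(Q_0)$, the sum $n^{-1/2}\sum_i f(Z_i)$ converges in law under $Q_{\vartheta_n}^n$ to $\mathcal N(\mathbb E_{Q_0}[f\dot\ell^\top]b,\ \mathbb E_{Q_0}[ff^\top])$.

Fix a generation and write $\vartheta=(\theta_j)_j$. Draw a label $J$ with probabilities $w_j$, and then draw $Z\sim P_{J,\theta_J}$. This family is differentiable in quadratic mean, with score $(\mathbf 1\{J=j\}s_j(Z))_j$. At $\vartheta=0$, the label is independent of $Z$.

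Apply the quoted result and forget the labels. If $\sqrt n\,\vartheta_n\to b$, the law of the batch is contiguous to $P_0^n$. Its statistic in $\mathcal V$ converges to $\mathcal N(\sum_jw_js_j^\top b_j,\ I)$. Passing to convergent subsequences shows that two statements hold uniformly over $\sqrt n|\vartheta|\le L$, for each $L$:

1. The characteristic function of the batch statistic at a fixed $f\in\mathcal V$ differs by $o(1)$ from
$$\exp\Big(i\Big\langle f,\sum_jw_js_j^\top\sqrt n\,\theta_j\Big\rangle-\tfrac12\|f\|^2\Big).$$
2. If $\delta_n\to0$, all events of $P_0^n$-probability at most $\delta_n$ have uniformly vanishing probability.

We now show by induction that the law of the first $g$ batches is contiguous to $\mathbb P^{\rm ref}$, and that $(D_{n,t})_{t\le g}\Rightarrow(D_t)_{t\le g}$. For $g=1$ this is the central limit theorem.

Suppose it holds for $g$. Contiguity transfers Assumption 2 to the actual law. Hence $\sqrt n\,\hat\theta_{j,g}\Rightarrow\langle\psi_j,S_g\rangle$, jointly with the batch statistics. In particular these estimates are tight. Conditioning on the first $g$ batches and using statement 1 gives joint convergence of $D_{n,g+1}$ to $M_gS_g+\xi_{g+1}$.

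For contiguity, let $E_n$ be events concerning $g+1$ batches with $\mathbb P^{\rm ref}(E_n)\le\delta_n^2$, where $0<\delta_n\to0$. Consider the histories of $g$ batches whose section of $E_n$ has $P_0^n$-probability above $\delta_n$. They have reference probability at most $\delta_n$, so their actual probability vanishes. On all other histories with $\sqrt n|\hat\vartheta_g|\le L$, statement 2 applies. Letting $n\to\infty$ and then $L\to\infty$ gives $\Pr(E_n)\to0$. ∎

### A.2 The largest stretch in one generation

For real $t\ge0$ and $\kappa\ge1$, put

$$\mu(t,\kappa)=\tfrac12\Big(\kappa+\sqrt{\kappa^2+4t(t+1)}\Big),$$

so that $\sigma_t=\mu(t,\kappa_t)/(t+1)$.

**Lemma A.1.** *If $M$ is a convex combination of nonzero projections of norm at most $\kappa$, then $\|tI+M\|\le\mu(t,\kappa)$. For the matrix (4), there are angles $\beta\in[0,\phi/2]$ and $\alpha=\phi-\beta$ such that*

$$(tI+\Pi_{(\kappa)})^\top e(\beta)=\mu(t,\kappa)\,e(\alpha). \tag{6}$$

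*Proof.* Let $F$ be the reflection $e(x)\mapsto e(\phi-x)$. The matrix

$$N=(tI+\Pi_{(\kappa)})F=tF+\kappa\,e(0)e(0)^\top$$

is symmetric, with trace $\kappa$ and determinant $-t(t+1)$. So $\mu(t,\kappa)$ is both its largest eigenvalue and its norm. Moreover,

$$e(x)^\top Ne(x)=\frac\kappa2+\operatorname{Re}\Big[\exp(-2ix)\Big(t\exp(i\phi)+\frac\kappa2\Big)\Big].$$

This is maximal at $x=\beta$, where $2\beta=\arg(t\exp(i\phi)+\kappa/2)\in[0,\phi]$. Since $(tI+\Pi_{(\kappa)})^\top=FN$, equation (6) follows.

A general projection has block form $\left(\begin{smallmatrix}I&C\\0&0\end{smallmatrix}\right)$ with respect to its range and the orthogonal complement. Its squared norm is $1+\|C\|^2$, so $\|C\|\le\tan\phi$. Therefore

$$\|(tI+\Pi)(x,y)\|^2\le\big((t+1)\|x\|+\tan\phi\,\|y\|\big)^2+t^2\|y\|^2
\le\mu(t,\kappa)^2(\|x\|^2+\|y\|^2),$$

where the last step is the planar case. Convexity of the norm finishes the proof. ∎

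The function $\kappa\mapsto\sqrt{\kappa^2+4t(t+1)}$ is increasing and 1-Lipschitz, and equals $2t+1$ at $\kappa=1$. Together with concavity of the square root, this gives

$$0\le\mu(t,\kappa)-t-\frac{1+\kappa}2\le\min\Big\{\frac{\kappa-1}2,\ \frac{\kappa^2-1}{4(2t+1)}\Big\}. \tag{7}$$

### A.3 The upper bound

By (1) and Lemma A.1, $\|A_t\|\le\sigma_t$. Equation (5) then gives $\operatorname{Var}\langle v,S_G\rangle\le\mathcal B_G$ for every unit vector $v$. This proves (a).

### A.4 The extremal chain

Let $\phi_t,\alpha_t,\beta_t$ be the angles of Lemma A.1 for $(t,\kappa_t)$. Set $\tau_1=0$ and $\tau_{t+1}=\tau_t+\beta_t-\alpha_{t+1}$. In generation $t$, use the Gaussian pipeline of Section 6.1 with

$$\Pi_t=\kappa_t\,e(\tau_t)\,e(\tau_t+\phi_t)^\top.$$

This is $\Pi_{(\kappa_t)}$ rotated through the angle $\tau_t$.

Put $v_t=e(\tau_t+\alpha_t)$. By construction, $v_{t+1}=e(\tau_t+\beta_t)$. So (6) gives $A_t^\top v_{t+1}=\sigma_tv_t$, and (5) gives

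$$\operatorname{Var}\langle v_G,S_G\rangle=\mathcal B_G\qquad\text{for every }G.$$

To obtain equality at a given $G$, replace the $G$th pipeline by maximum likelihood on the line spanned by $v_G$. This does not affect $S_G$, and it gives $R(G)=\mathcal B_G$.

Now consider the unmodified infinite chain. By Section A.3, $v_G$ is a top eigenvector of $\operatorname{Cov}(S_G)$. The influence direction $e(\tau_G+\phi_G)$ makes the angle $\beta_G\le\pi/4$ with $v_G$. Hence

$$R(G)\ge\mathcal B_G\cos^2\beta_G\ge\mathcal B_G/2.$$

Exactness for every $n$ was noted in Section 6.1. This proves (b).

### A.5 Growth of the bound

Put $\Lambda_G=\prod_{t<G}\sigma_t^2$, which is nondecreasing with $\Lambda_1=1$. Then

$$\mathcal B_G=\Lambda_G\sum_{g\le G}\frac{1}{g^2\Lambda_g},$$

and the sum converges to a number in $[1,\pi^2/6]$. By (7),

$$\frac{\kappa_t-1}{2(t+1)}\le\sigma_t-1\le\frac{\kappa_t-1}{t+1}.$$

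This gives the series test. For constant $\kappa$, (7) also gives $\log\sigma_t^2=(\kappa-1)/t+O(t^{-2})$. So $\Lambda_G/G^{\kappa-1}$ has a finite positive limit, which proves (c). ∎

## B Implications on workflows

For $\lambda>1$, we will use

$$a_G=\prod_{t=1}^{G-1}\frac{t+\lambda}{t+1}\sim\frac{G^{\lambda-1}}{\Gamma(1+\lambda)}. \tag{8}$$

### B.1 Proof of Theorem 5.2

(a) Let $Kb=\rho b$ with $b\ne0$. Put $u=s_1^\top b$ and $u'=\Pi_2u$. Then $u\ne0$ and $\Pi_1u'=\rho u$, so $u'\ne0$ too. For real $x,y$,

$$M(xu+yu')=w(x+\rho y)\,u+(1-w)(x+y)\,u'.$$

The positive matrix $\left(\begin{smallmatrix}w&w\rho\\1-w&1-w\end{smallmatrix}\right)$ has trace $1$ and determinant $w(1-w)(1-\rho)$. Its largest eigenvalue is therefore $\lambda=1+\gamma/2$, with an eigenvector $(x,y)$ whose entries are positive.

The function $f=xu+yu'$ satisfies $Mf=\lambda f$. Also,

$$\Pi_1f=(x+\rho y)u\ne0,\qquad \Pi_2f=(x+y)u'\ne0.$$

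So for each $j$, some unit $v\in\operatorname{span}\psi_j$ has $\langle v,f\rangle\ne0$. Keeping only the first term of (5),

$$R_j(G)\ge\|\Phi_{G,1}^*v\|^2\ge\frac{\langle v,\Phi_{G,1}f\rangle^2}{\|f\|^2}=a_G^2\,\frac{\langle v,f\rangle^2}{\|f\|^2}.$$

Now apply (8).

(b) The efficient case follows from Theorem 5.1(a). Otherwise, $\kappa=\|\Pi_1\|>1$. In the block form of $\Pi_1$, the finite-rank operator $C$ has norm $\tan\phi$. Choose unit vectors $x\in\mathcal T_1$ and $y\perp\mathcal T_1$ with $Cy=(\tan\phi)x$. Then $v=\cos(\phi/2)x+\sin(\phi/2)y$ satisfies

$$\langle v,\Pi_1v\rangle=\frac{1+\kappa}2>1.$$

Bounded functions are dense in $\mathcal H$, so some bounded unit vector $v\in\mathcal H$ also has $\langle v,\Pi_1v\rangle>1$.

Let pipeline 2 be the family $dP_\theta\propto\exp(\theta v)\,dP_0$, fitted by maximum likelihood. Set the estimate to any fixed value when the maximizer does not exist. Its score and influence function both equal $v$. The rank-one matrix $K$ has the eigenvalue $\operatorname{tr}K=\langle v,\Pi_1v\rangle>1$, so part (a) applies. ∎

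### B.2 Proof of Theorem 5.3

(a) Put $\bar\xi_g=g^{-1}\sum_{t\le g}\xi_t$ and

$$U_g=S_g-\bar\xi_g=\frac1g\sum_{t<g}\Pi_tS_t.$$

Since the chain is growing, $U_g\in\mathcal T_g$. Hence $\Pi_gS_g=U_g+\Pi_g\bar\xi_g$, and so $U_{g+1}=U_g+\Pi_g\bar\xi_g/(g+1)$. It follows that

$$\Pi_GS_G=\sum_{t=1}^G\Big(\frac{\Pi_G}{G}+\sum_{g=t}^{G-1}\frac{\Pi_g}{g(g+1)}\Big)\xi_t.$$

The scalar coefficients in the $t$th bracket sum to $1/t$. That bracket therefore has norm at most $\kappa/t$.

For the last pipeline, $a^\top W(G)=\langle a^\top\mathcal I^{-1}s,\ \Pi_GS_G\rangle$. Also, $\|a^\top\mathcal I^{-1}s\|^2=a^\top\mathcal I^{-1}a\le a^\top Va$. This gives the upper bound.

For sharpness, use $\Pi_{(\kappa)}$ in all generations before $G$. In generation $G$, use the orthogonal projection $Q$ onto the same line. The $t$th bracket is then $\Pi_{(\kappa)}/t+(Q-\Pi_{(\kappa)})/G$, and

$$R(G)=\sum_{t=1}^G\Big\{\frac1{t^2}+(\kappa^2-1)\Big(\frac1t-\frac1G\Big)^2\Big\}\longrightarrow\frac{\kappa^2\pi^2}6.$$

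(b) The case $\kappa=1$ is attained by a stationary chain, so let $\kappa>1$. We construct projections in $\mathbb R^{G+1}$ backwards in time, and realize them as in Section 6.1.

Choose unit vectors $x_G,v_G$ at angle $\phi$. Put $\mathcal T_G=\operatorname{span}x_G$ and $\Pi_G=\kappa x_Gv_G^\top$.

Let $1\le t<G$. Suppose we have a subspace $\mathcal T_{t+1}$ of dimension $G-t$ and a unit vector $v_{t+1}$ with

$$\operatorname{dist}(v_{t+1},\mathcal T_{t+1})\ge\sin(\phi/2).$$

The orthogonal complement of $\mathcal T_{t+1}$ has dimension at least two. By adjoining one direction from it, we can reduce this distance to any value between zero and its present size. Since $\beta_t\le\phi/2$, we obtain $\mathcal T_t\supset\mathcal T_{t+1}$, of one higher dimension, such that

$$v_{t+1}=\cos\beta_t\,x_t+\sin\beta_t\,y_t$$

for unit vectors $x_t\in\mathcal T_t$ and $y_t\perp\mathcal T_t$.

Let $Q_t$ be the orthogonal projection onto $\mathcal T_t$, and put

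$$\Pi_t=Q_t+(\tan\phi)\,x_ty_t^\top.$$

This is a projection onto $\mathcal T_t$ of norm $\kappa$. The plane spanned by $x_t,y_t$ is invariant under $\Pi_t$ and its transpose, and there $\Pi_t$ acts as (4). By (6),

$$A_t^\top v_{t+1}=\sigma_tv_t,\qquad v_t=\cos\alpha_t\,x_t+\sin\alpha_t\,y_t.$$

Finally, $\operatorname{dist}(v_t,\mathcal T_t)=\sin\alpha_t\ge\sin(\phi/2)$, so the construction continues.

The last pipeline has influence direction $v_G$. Equation (5) gives $R(G)=\mathcal B_G$. ∎

### B.3 Proof of Theorem 5.4

Put $\lambda=(1+\kappa)/2$, so that $\lambda(1-p_*)=1$.

(a) Use the mirror pair, for which $f=e(\phi/2)$ satisfies $Mf=\lambda f$. By (2), $S_G$ is linear in the independent vectors $\xi_g$. The coefficient of $\xi_1$ maps $f$ to $c_Gf$, where

$$c_1=1,\qquad c_G=\omega_{G,1}+\lambda\sum_{g=2}^G\omega_{G,g}c_{g-1}.$$

Both influence directions make the angle $\phi/2$ with $f$. Hence $R_j(G)\ge c_G^2\cos^2(\phi/2)$.

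By induction, $c_G\ge1$. Suppose that $\ell=\liminf c_G$ is finite. The weight on any fixed finite set of synthetic batches tends to zero, so

$$\ell\ge\liminf_G\{\omega_{G,1}+\lambda\ell(1-\omega_{G,1})\}\ge p_*+\lambda\ell(1-p_*)=p_*+\ell.$$

The second inequality uses $\lambda\ell\ge1$. This is a contradiction, so $c_G\to\infty$.

(b) With these weights, for every $G\ge1$,

$$GS_{G+1}=\big((G-1)I+(1-p)M_G\big)S_G+p\,\xi_1+(1-p)\xi_{G+1}.$$

Put $\delta=1-(1-p)\lambda>0$. Apply Lemma A.1 and (7) with $t=(G-1)/(1-p)$ to get

$$\|(G-1)I+(1-p)M_G\|\le G-\delta+\kappa^2/G.$$

Let $r_G$ be the largest standard deviation of $\langle v,S_G\rangle$ over unit vectors $v$. Then $r_1=1$, and Minkowski's inequality gives

$$r_{G+1}\le\Big(1-\frac\delta G+\frac{\kappa^2}{G^2}\Big)r_G+\frac1G.$$

Put $G_0=\lceil2\kappa^2/\delta\rceil$. The recursion bounds $r_1,\dots,r_{G_0}$ in terms of $p$ and $\kappa$. For $G\ge G_0$ the multiplier is at most $1-\delta/(2G)$, so $r_G\le\max\{r_{G_0},2/\delta\}$ by induction. Finally, $R_j(G)\le r_G^2$. ∎

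### B.4 Proof of Theorem 5.5

Put $\nu=\lambda-1=\gamma/2$, and identify $\mathcal V$ with $\mathbb R^m$ through $T$. Constants below depend only on the pipelines and their shares.

**The linear part.** Split $\mathcal V$ into the eigenline of $\lambda$ and its invariant complement. On the complement, all eigenvalues of $M-\lambda I$ have negative real part. Lyapunov's theorem therefore gives an inner product there with $\langle f,Mf\rangle'\le\lambda\|f\|'^2$. Extend it to $\mathcal V$ by making the two subspaces orthogonal. Then $\|A_t\|'^2\le1+2\nu/(t+1)+O(t^{-2})$. By equivalence of norms,

$$\|\Phi_{G,g}\|\le C(G/g)^\nu. \tag{9}$$

In particular, (5) gives $R_j(G)=O(G^\gamma)$.

**The nonlinear recursion.** Let $m_g=\mathbb P_gT$ and $m_0=0$. By Assumption 4(i), we can choose $r_0\in(0,r]$ so that $|m_g|\le r_0$ implies $|\hat\theta_{j,g}|\le C|m_g|\le r$. Let $\tau$ be the first $g$ with $|m_g|>r_0$.

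The event $\{g\le\tau\}$ is determined by the first $g-1$ batches. On this event, let $\eta_g$ be the mean of $T$ over $\mathcal D_g$ minus its conditional expectation. Off this event, put $\eta_g=0$.

By Assumption 4, $\mathbb E|\eta_g|^2\le C/n$. On $\{g\le\tau\}$, the conditional expectation equals $Mm_{g-1}+\zeta_g$, with $|\zeta_g|\le C|m_{g-1}|^2$. Consequently,

$$m_G=\sum_{g=1}^G\frac{\Phi_{G,g}(\eta_g+\zeta_g)}{g}\qquad\text{for }G\le\tau. \tag{10}$$

**Proof of (a).** Put $x_G=G^\nu/\sqrt n$ and $\Xi_n=\sqrt n\sum_{g\ge1}g^{-1-\nu}|\eta_g|$. Then $\sup_n\mathbb E\,\Xi_n<\infty$.

Work on the event $\{\Xi_n\le L\}$. By (9), the $\eta$ terms in (10) contribute at most $C_1Lx_G$. If $|m_g|\le2C_1Lx_g$ for all $g<G$, the $\zeta$ terms contribute at most

$$\frac{CL^2G^\nu}{n}\sum_{g\le G}g^{\nu-1}\le C_2L^2x_G^2.$$

Choose $\varepsilon>0$ with $C_2L\varepsilon\le C_1$ and $2C_1L\varepsilon\le r_0$. Induction on $G$ gives

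$$\tau>G\quad\text{and}\quad|m_G|\le2C_1Lx_G\qquad\text{whenever }x_G\le\varepsilon. \tag{11}$$

If $G_n=o(n^{1/\gamma})$, then $x_{G_n}\to0$. Since $\Pr(\Xi_n>L)\le C/L$ and $L$ is arbitrary, (a) follows.

**Proof of (b).** Fix $L$ so that $\Pr(\Xi_n>L)\le\delta/2$ for all $n$. Take $\varepsilon$ as above and $G_n=\lfloor(\varepsilon^2n)^{1/\gamma}\rfloor$. Then $x_{G_n}\le\varepsilon$ and $x_{G_n}\to\varepsilon$.

Let $u$ be a unit vector with $M^*u=\lambda u$, so that $\Phi_{G,g}^*u=(a_G/a_g)u$. On $\{\Xi_n\le L\}$, equations (10) and (11) give

$$\Big|\langle u,m_{G_n}\rangle-\frac{a_{G_n}}{\sqrt n}N_n\Big|\le C_2L^2\varepsilon^2,\qquad
N_n=\sum_{g\le G_n}\frac{\sqrt n\,\langle u,\eta_g\rangle}{g\,a_g}.$$

For fixed $g$, Lemma 4.1 shows that $\Pr(\tau\ge g)\to1$ and

$$\sqrt n\,\eta_g=D_{n,g}-M\sqrt n\,m_{g-1}+o_p(1).$$

So any finite set of these vectors converges jointly to the corresponding $\xi_g$. The terms of $N_n$ with $g>g_0$ have total $L^1$ norm $O(g_0^{-\nu})$, uniformly in $n$. Hence

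$$N_n\Rightarrow\mathcal N\Big(0,\ \sum_{g\ge1}(ga_g)^{-2}\Big).$$

The limiting variance is at least one, so $\lim\Pr(|N_n|<\delta/2)\le\delta/2$. By (8), $a_{G_n}/\sqrt n\to\varepsilon/\Gamma(1+\lambda)$.

Finally, when $|m_G|\le r_0$, Assumption 4(i) gives

$$\lambda|\langle u,m_G\rangle|=|\langle u,Mm_G\rangle|\le C\max_j|\mathbb P_G\psi_j|\le C'\Big(\max_j|\hat\theta_{j,G}|+|m_G|^2\Big).$$

Combining these estimates, with probability at least $1-\delta-o(1)$,

$$\max_j|\hat\theta_{j,G_n}|\ge c_1\delta\varepsilon-C_3L^2\varepsilon^2.$$

The right side is a positive constant once $\varepsilon$ is small enough. ∎

### B.5 Assumption 4 for the Gamma and Weibull pair

The Gamma moment estimator is a smooth function of the empirical means of $z$ and $z^2$ near $(1,2)$. Taylor's theorem gives (i) for this estimator.

Write the Weibull log density as

$$\log k+(k-1)\log z+b-\exp(b+k\log z).$$

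This is concave in $(k,b)$. Near $(1,0)$, its third derivatives are bounded by $C(1+z^2)$. Let $\mathcal V$ be spanned by the scores, $z^2-2$, and the centered entries of the Hessian at $(1,0)$. This space contains both influence functions.

If $|\mathbb P_GT|$ is small, the empirical log-likelihood is uniformly strongly concave on a fixed ball around $(1,0)$. Its gradient at the center is $O(|\mathbb P_GT|)$. By concavity, its global maximizer lies within $O(|\mathbb P_GT|)$ of the center. A Taylor expansion of the likelihood equation now gives (i), which is preserved under smooth reparametrization.

In both families, $\mathbb E_\theta T$ is smooth and $\mathbb E_\theta|T|^2$ is bounded near the exponential law. The derivative of $\mathbb E_\theta T$ there is $\mathbb E_0[Ts^\top]$. This gives (ii). ∎
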